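# ON RECOVERING AN ORACLE SAMPLE AFTER DIMENSION REDUCTION

Claude

*Autonomous unpublished manuscript*

Inference after sufficient dimension reduction is currently corrected one analysis at a time. We show that the data can be corrected instead. Suppose the number of predictors is fixed, the estimated reduction has a consistently estimable influence function, and the law of the reduced data is smooth in the reduction. After slightly perturbing the estimate, we select a fraction $\rho$ of the $n$ reduced observations whose joint law approaches, in total variation, that of an independent sample formed with the true reduction. Every analysis of this sample, including a graphical or adaptive one, then behaves as it would with the true predictors. The construction works for all $\rho$ below an explicit constant $\kappa$. If the estimator is efficient and the model leaves the reduced law unrestricted, no procedure works for $\rho>\kappa$. For reduced laws without affine symmetry, we also find the constant that applies when the coordinates of the reduced predictor are immaterial. It equals one under the linearity condition and, for regular nondegenerate single-index estimators, only then. Finally, over a class of Gaussian single-index models with $p=o(n)$ predictors, $N\le(1-\varepsilon)n$ such observations can be recovered uniformly, up to coordinates, if and only if $N=o(n^2/p^2)$.

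*Key words and phrases.* Balanced sampling, central subspace, generated regressors, influence function, linearity condition, total variation.

**1. Introduction.** Sufficient dimension reduction (SDR) replaces a $p$-dimensional predictor $X$ by $q$ linear combinations that retain its information about a response $Y$:

$$Y\perp\!\!\!\perp X\mid\eta^{\mathsf T}X. \tag{1.1}$$

The smallest column space of such an $\eta$ is the central subspace. Its estimators range from sliced inverse regression (Li [17]) to semiparametrically efficient ones (Ma and Zhu [19]). Their appeal is that no model for $Y$ is needed at the outset. The analyst reduces the predictors, plots the response against them, and only then builds a model (Cook [7]).

Kim, Li, Yu and Li [15] showed that the error in an estimate $\hat\eta$ can invalidate the subsequent inference. They corrected the asymptotic variance of a prespecified second-stage estimator by combining two influence functions, and asked whether efficiency of the reduction is inherited downstream. Other work treats kernel regression (Forzani, Rodriguez and Sued [11]), local regression methods (Klock, Lanteri and Vigogna [16]), link estimation in proportional dimension (Sawaya, Uematsu and Imaizumi [22]) and causal effects (Choi, Tang and Li [6]). Each of these results concerns a specified second stage. In practice, the second stage is usually chosen from the reduced data, as it is in the application in [15].

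We therefore ask whether the $n$ observations can be turned into $N$ pairs that no test can distinguish from independent copies of $(\eta^{\mathsf T}X,Y)$, and how large $N$ can be. We call such pairs an *oracle sample*. Whatever is done with an oracle sample has the properties it would have had with $\eta$ known. Sample splitting and random subsampling do not, in general, produce one for any fixed positive ratio $N/n$.

For fixed $p$, under the regularity conditions of Section 2.2, the answer is governed by one number $\kappa\in(0,1]$. It is the smallest ratio, over all downstream averages, of the naive variance to the correct variance. Theorem 1 gives an algorithm, *balanced thinning*, that yields an oracle sample for every limiting ratio $N/n<\kappa$. It needs no model for the response, no linearity condition, and not even (1.1). Theorem 2 shows that $\kappa$ cannot be exceeded when $\hat\eta$ is efficient and the reduced law is unrestricted. In that setting the efficiency of the reduction is inherited by the entire sample, which answers the question in [15] in a strong form.

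Since only a subspace is identified by (1.1), one may be content with an oracle sample up to an affine change of coordinates. Theorem 3 gives the exact constant for this problem when the reduced law has no affine symmetry, and Corollary 3 relates it to the linearity condition. Theorem 4 treats a class of Gaussian single-index models of diverging dimension. There a fixed fraction of the sample can be recovered exactly when $p=o(\sqrt n)$, although the direction is consistently estimable whenever $p=o(n)$.

The idea behind the construction is that estimating $\eta$ distorts the reduced sample only through finitely many averages. Subsampling adds noise to every average. If the subsample is balanced on those few averages by just the right amount, the noise withheld cancels the noise contributed by $\hat\eta$.

Several ingredients have a history. The variance formula is that of Randles [21] and [15]. Durbin [10] used randomization to remove the effect of estimated parameters from goodness-of-fit tests. Balanced and rejective sampling come from survey methodology (Deville and Tillé [9], Fuller [12]). Barber and Janson [3] perturb an estimator to obtain total variation guarantees in parametric models. The conversion of one sample into another is a problem in Le Cam's comparison of experiments; see Hansen and Torgersen [14], Awan and Cai [1], Axelrod et al. [2] and Lou, Bresler and Pananjady [18]. Information ratios also occur as conversion rates for quantum states (Marvian [20]). What we add is a conversion for data passed through an estimated transformation, with an unrestricted target law and the optimal constant.

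Section 2 sets up the problem, and Section 3 finds the likelihood of the reduced sample. Sections 4 and 5 establish the validity and optimality of balanced thinning. Section 6 removes the dependence on coordinates, Section 7 lets $p$ diverge, and Section 8 concludes.

**2. General framework for oracle samples.** We first define the goal, and then introduce the operator that determines its cost. Until Section 7, $p$ and $q$ are fixed.

2.1. *Oracle samples.* Let $O_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $O=(X,Y)\sim P$, with $E|X|^2<\infty$. One coordinate of $X$ may be the constant 1. Let $\eta_0=\eta(P)$ be a $p\times q$ matrix of rank $q$. We identify such matrices with vectors in $\mathbb R^k$, $k=pq$. Put

$$U=\eta_0^{\mathsf T}X,\qquad Z=(U,Y)\sim Q,\qquad Z^b=\big((\eta_0+b)^{\mathsf T}X,Y\big)\sim Q_b .$$

Let $d$ denote total variation distance. A *procedure* is a function of the data and of independent random numbers. Its output $(Z_1',\dots,Z_N')$ is an *oracle sample* under $P$ if

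$$d\big\{\mathcal L(Z_1',\dots,Z'_N),\,Q^N\big\}\to0 .$$

Suppose an analyst sees only this output, chooses a model and a parameter of $Q$ by any rule, and reports an interval. Its coverage then differs by $o(1)$, uniformly over all rules, from the coverage under $Q^N$. The same holds for levels and powers of tests. Selection effects that would exist with the true predictors remain. Statements that use $\hat\eta$ again, such as prediction at a given value of $X$, are not covered.

2.2. *Conditions and the inflation operator.* We use the following conditions.

(C1) $\hat\eta=\eta_0+n^{-1}\sum_i\psi(O_i)+o_P(n^{-1/2})$, where $E\psi=0$ and $V=E\psi\psi^{\mathsf T}$ is finite. There are estimates $\hat\psi_i$ with $n^{-1}\sum_i|\hat\psi_i-\psi(O_i)|^2\to0$ in probability.

(C2) For some $\gamma$ with $(\eta_0,\gamma)$ nonsingular, $U$ has a conditional Lebesgue density given $(W,Y)$, where $W=\gamma^{\mathsf T}X$.

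(C3) The family $Q_b$ is differentiable in quadratic mean at $b=0$, with score $s(Z)\in\mathbb R^k$.

Condition (C1) holds for the five methods studied in [15], with plug-in estimates $\hat\psi_i$, given enough moments, simple nonzero eigenvalues and a sign convention. Condition (C3) holds if the density $f$ in (C2) is positive and continuously differentiable in $u$, and $E\{(1+|X|^2)|\nabla_u\log f|^2\}<\infty$. Indeed, Lemma 7.6 of van der Vaart [24] then applies to the joint law of $(Z^b,W)$, and differentiability in quadratic mean passes to marginals (Bickel et al. [4], Proposition A.5.5).

Write $\langle g,s\rangle=E\{g(Z)s(Z)\}$, and let $\|\cdot\|$ denote $L^2$ and operator norms. Differentiating $Q_bg$ in two ways gives

$$\langle g,s\rangle=\operatorname{vec}E\{X\,\nabla_ug(Z)^{\mathsf T}\} \tag{2.1}$$

for bounded $g$ with bounded continuous gradient. Let $\mathcal C$ be the set of smooth compactly supported functions, centered under $Q$. It is dense in the space $L^2_0(Q)$ of centered square-integrable functions. Define the *inflation operator* $A:L_0^2(Q)\to L_0^2(P)$ and the constant $\kappa$ by

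$$Ag=g(Z)+\langle g,s\rangle^{\mathsf T}\psi(O),\qquad \kappa=\|A\|^{-2}. \tag{2.2}$$

For $g\in\mathcal C$, a Taylor expansion shows that $Ag$ is the influence function of $n^{-1}\sum_ig(\hat\eta^{\mathsf T}X_i,Y_i)$. Thus $\|g\|^2$ is the naive variance, and $\|Ag\|^2$ is the corrected variance of [15]. Since $A$ is an isometry on the orthogonal complement of $s$, we have $0<\kappa\le1$.

The same expansion explains why simpler devices fail. In a uniformly random subsample of fraction $\rho$, the normalized sum of $g$ has limiting variance $(1-\rho)\|g\|^2+\rho\|Ag\|^2$. If $\eta$ is estimated from the other observations, the variance is $\|g\|^2+\rho(1-\rho)^{-1}\langle g,s\rangle^{\mathsf T}V\langle g,s\rangle$. An oracle sample must give $\|g\|^2$.

To compute $\kappa$, let $\bar\psi(Z)=E(\psi\mid Z)$ and put, for $\delta\ge0$,

$$v=\begin{pmatrix}s\\ \bar\psi\end{pmatrix},\qquad G=Evv^{\mathsf T},\qquad M_\delta=\begin{pmatrix}V+\delta^2I&I\\ I&0\end{pmatrix},\qquad J=Ess^{\mathsf T}.$$

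Then $\|Ag\|^2=\|g\|^2+\langle g,v\rangle^{\mathsf T}M_0\langle g,v\rangle$. Hence $\kappa=\kappa_0$, where

$$\kappa_\delta^{-1}=1+\max\{0,\lambda_{\max}(GM_\delta)\},\qquad \kappa^{-1}\le\kappa_\delta^{-1}\le\kappa^{-1}+\delta^2\operatorname{tr}J. \tag{2.3}$$

The matrix $G$ may be singular.

**3. Likelihood of the reduced sample.** Fix $\delta>0$, draw $\xi\sim N(0,I_k)$ independently of the data, and set

$$\tilde\eta=\hat\eta+\delta n^{-1/2}\xi,\qquad \tilde Z_i=(\tilde\eta^{\mathsf T}X_i,Y_i).$$

Write $\Psi_n=n^{-1/2}\sum_i\psi(O_i)$. By (C1),

$$d\big[\mathcal L\{\sqrt n(\tilde\eta-\eta_0)\mid O_1,\dots,O_n\},\,N(\Psi_n,\delta^2I)\big]\xrightarrow{P}0. \tag{3.1}$$

This is the only property of $\tilde\eta$ used in this section. We need a continuity property of conditional expectations.

LEMMA 1. *Suppose* (C2) *holds, and let $\psi_b(Z^b)=E(\psi\mid Z^b)$. As $b\to0$, $\psi_b(Z^b)\to\bar\psi(Z)$ in $L^2(P)$. Also $r(Z^b)\to r(Z)$ in $L^2(P)$ for every bounded measurable $r$.*

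PROOF. Use the coordinates $O=(U,W,Y)$, and let $O^b=(U+b^{\mathsf T}X,W,Y)$ have law $P_b$. Given $(W,Y)$, the change in $U$ is an affine map that tends to the identity. Such maps act continuously on $L^1$, so $d(P_b,P)\to0$ by dominated convergence. Approximation by bounded continuous functions now gives $r(O^b)\to r(O)$ in $L^2(P)$ for every bounded measurable $r$. This proves the second claim.

For the first claim we may assume that $\psi$ is bounded, because conditional expectation is a contraction. Uniformly over measurable $|a|\le1$,

$$E\big[a(Z^b)\{\psi(O^b)-\bar\psi(Z^b)\}\big]=(P_b-P)\big[a(Z)\{\psi-\bar\psi(Z)\}\big]\to0 .$$

So $E\{\psi(O^b)\mid Z^b\}-\bar\psi(Z^b)$ tends to zero in $L^1$, and hence in $L^2$. Finally, $\psi(O^b)\to\psi(O)$ and $\bar\psi(Z^b)\to\bar\psi(Z)$ in $L^2$. □

For $\mathbf z=(z_1,\dots,z_n)$, put $F(\mathbf z)=n^{-1/2}\sum_iv(z_i)$, with blocks $F_1$ and $F_2$. Let $H=E\bar\psi s^{\mathsf T}$ and $\Lambda=V-E\bar\psi\bar\psi^{\mathsf T}+\delta^2I$. With $\phi_\Lambda$ the $N(0,\Lambda)$ density, define

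$$\ell(x)=\int\exp\big(h^{\mathsf T}x_1-\tfrac12h^{\mathsf T}Jh\big)\,\phi_\Lambda(h+Hh-x_2)\,dh,\qquad x=(x_1,x_2).$$

Since $Jh=0$ implies $Hh=0$, the quadratic form in the exponent is negative definite in $h$. So $\ell$ is finite and continuous. The next result says that $\ell(F)$ is asymptotically the likelihood ratio of $\tilde{\mathbf Z}=(\tilde Z_1,\dots,\tilde Z_n)$ with respect to $\mathbf Z=(Z_1,\dots,Z_n)\sim Q^n$.

PROPOSITION 1. *Suppose* (C2), (C3) *and* (3.1) *hold. Then:*

(1) *$\ell$ is a density of $N(0,G+GM_\delta G)$ with respect to $N(0,G)$.*

(2) *For every continuous compactly supported $\chi$ and all uniformly bounded measurable $f_n$,*

$$E\big[f_n(\tilde{\mathbf Z})\chi\{F(\tilde{\mathbf Z})\}\big]-E\big[f_n(\mathbf Z)(\chi\ell)\{F(\mathbf Z)\}\big]\to0 .$$

(3) *The law of $\tilde{\mathbf Z}$ is contiguous to $Q^n$, and $n^{-1}\sum_i|r(\tilde Z_i)-r(Z_i)|^2\to0$ in probability for every $r\in L^2(Q)$.*

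PROOF. (1) Let $x\sim N(0,G)$ and $G_1=Evs^{\mathsf T}$. Tilting by $\exp(h^{\mathsf T}x_1-h^{\mathsf T}Jh/2)$ shifts $x$ by $G_1h$, and in particular shifts $x_2$ by $Hh$. Therefore, for bounded $f$,

$$E\{f(x)\ell(x)\}=\int E\{f(x+G_1h)\phi_\Lambda(h-x_2)\}\,dh=Ef\{x+G_1(x_2+\zeta)\},$$

where $\zeta\sim N(0,\Lambda)$ is independent of $x$. The last argument is Gaussian with covariance $G+GM_\delta G$.

(2) Write $\mathbf Z^b=(Z^b_1,\dots,Z^b_n)$ with $b=h/\sqrt n$. By (3.1), the first expectation equals

$$\int E\big[f_n(\mathbf Z^b)\,\chi\{F(\mathbf Z^b)\}\,\phi_{\delta^2I}(h-\Psi_n)\big]\,dh+o(1). \tag{3.2}$$

Fix $h$. We first show that

$$n^{-1/2}\sum_i\psi_b(Z_i^b)=F_2(\mathbf Z^b)-Hh+o_P(1). \tag{3.3}$$

Take a bounded $r$ with $Qr=0$ and $\|r-\bar\psi\|\le\varepsilon$. The left side of (3.3), minus $F_2(\mathbf Z^b)-Hh$, equals

$$n^{-1/2}\sum_i\{\psi_b(Z^b_i)-r(Z^b_i)+Q_br\}+n^{-1/2}\sum_i(r-\bar\psi)(Z_i^b)+(Hh-\sqrt n\,Q_br).$$

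The first term is centered, and by Lemma 1 its limiting second moment is at most $\varepsilon^2$. By Le Cam's third lemma, the second term has a normal limit whose mean and standard deviation are $O(\varepsilon)$. The third tends to $E\{(\bar\psi-r)s^{\mathsf T}\}h=O(\varepsilon)$. Since $\varepsilon$ is arbitrary, (3.3) follows.

Given $\mathbf Z^b$, the residuals $\zeta_i=\psi(O_i)-\psi_b(Z_i^b)$ are independent and centered. By Lemma 1, $\zeta_1\to\psi(O_1)-\bar\psi(Z_1)$ in $L^2$, so its square is uniformly integrable. Hence the average conditional covariance tends in probability to $\Lambda-\delta^2I$, and the conditional Lindeberg condition holds in probability. The translates of $\phi_{\delta^2I}$ are uniformly bounded and Lipschitz. The central limit theorem and (3.3) therefore give

$$E\{\phi_{\delta^2I}(h-\Psi_n)\mid\mathbf Z^b\}=\phi_\Lambda\{h+Hh-F_2(\mathbf Z^b)\}+o_P(1),$$

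with a bounded error.

By (C3), the likelihood ratio of $Q_b^n$ to $Q^n$ is uniformly integrable and equals $\exp(h^{\mathsf T}F_1-h^{\mathsf T}Jh/2)+o_P(1)$. The singular part of $Q^n_b$ has vanishing mass. So the integrand in (3.2) differs by $o(1)$ from

$$E\big[f_n(\mathbf Z)\chi(F)\exp(h^{\mathsf T}F_1-\tfrac12h^{\mathsf T}Jh)\,\phi_\Lambda(h+Hh-F_2)\big].$$

Dominated convergence handles any bounded set of $h$. Large $h$ contributes uniformly little to (3.2), because $\Psi_n$ is tight. It also contributes uniformly little to the integral of the last display, because $\chi$ has compact support. This proves (2).

(3) Let $0\le\chi\le1$. By (2), $E\chi\{F(\tilde{\mathbf Z})\}\to\int\chi\ell\,dN(0,G)$, which by (1) can be made arbitrarily close to one. Applying (2) to indicators of sets with $Q^n$-probability tending to zero gives contiguity. The last assertion is clear for bounded Lipschitz $r$. For general $r$, approximate in $L^2(Q)$, and apply the law of large numbers to the squared error. This law holds for $\tilde{\mathbf Z}$ by contiguity. □

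**4. Balanced thinning.** Proposition 1 confines the distortion to the $2k$ averages in $F$. We estimate the functions that define them, and then select a subsample that removes the distortion.

4.1. *Estimating the balancing variables.* Following Cox [8], we estimate the score through the identity (2.1). Let $\mathcal H$ be the reproducing kernel Hilbert space of $\exp(-|z-z'|^2/2)$ on $\mathbb R^{q+1}$, with feature map $\Phi$. Let $\hat C=n^{-1}\sum_i\Phi(\tilde Z_i)\otimes\Phi(\tilde Z_i)$. For the entries $s_{jl}$ and $\bar\psi_j$ of $v$, respectively, put

$$\hat\mu=n^{-1}\sum_iX_{ij}\,\partial_{u_l}\Phi(\tilde Z_i),\qquad \hat\mu=n^{-1}\sum_i\hat\psi_{ij}\,\Phi(\tilde Z_i).$$

The corresponding entry of $\hat v$ is $(\hat C+\lambda I)^{-1}\hat\mu$, with $\lambda=n^{-1/5}$. Write $\hat v_i=\hat v(\tilde Z_i)$.

LEMMA 2. *Under* (C1)–(C3), *$n^{-1}\sum_i|\hat v_i-v(Z_i)|^2\to0$ in probability.*

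PROOF. Ridge fitted values are a contraction of the responses, so we may replace $\hat\psi_i$ by $\psi(O_i)$. Consider one entry of $v$. Put $C=E\{\Phi(Z)\otimes\Phi(Z)\}$ and $\mu=E\{v(Z)\Phi(Z)\}$.

The maps $\Phi$ and $\partial_{u_l}\Phi$ are bounded and Lipschitz, and $|\tilde Z_i-Z_i|\le|\tilde\eta-\eta_0||X_i|$. Together with (2.1), this shows that $\hat C-C$ and $\hat\mu-\mu$ are $O_P(n^{-1/2})$. With $v_\lambda=(C+\lambda I)^{-1}\mu$, it follows that

$$\sup|\hat v-v_\lambda|\le\|\hat v-v_\lambda\|_{\mathcal H}=O_P(n^{-1/2}\lambda^{-2})=o_P(1).$$

Let $\iota:\mathcal H\to L^2(Q)$ be the inclusion. It has dense range (Steinwart and Christmann [23], Theorem 4.63), so $\iota v_\lambda=\iota\iota^*(\iota\iota^*+\lambda I)^{-1}v\to v$. By Markov's inequality, $n^{-1}\sum_i|v_\lambda-v|^2(Z_i)\to0$ in probability. Proposition 1(3) transfers this to $\tilde{\mathbf Z}$, and then replaces $v(\tilde Z_i)$ by $v(Z_i)$. □

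In particular, $\hat G=n^{-1}\sum_i\hat v_i\hat v_i^{\mathsf T}$ and $\hat V=n^{-1}\sum_i\hat\psi_i\hat\psi_i^{\mathsf T}$ are consistent. So is the plug-in estimate $\hat M$ of $M_\delta$.

4.2. *The procedure.* Fix $\rho\in(0,1)$, and let $N=\lfloor\rho n\rfloor$ and $c=\rho/(1-\rho)$. When $c\lambda_{\max}(GM)<1$, define

$$w(x;G,M)=\det(I-cGM)^{-1/2}\exp\Big\{-\frac c2\,x^{\mathsf T}M(I-cGM)^{-1}x\Big\}.$$

Otherwise put $w=1$. Balanced thinning has three steps.

(1) Compute $\tilde Z_i$, $\hat v_i$, $\hat G$ and $\hat M$.

(2) Draw $n$ independent, uniformly random, ordered $N$-tuples $S_1,\dots,S_n$ of distinct indices. Give $S_j$ the weight $\hat w_j=w(\hat D_j;\hat G,\hat M)$, where

$$\hat D_j=\Big\{\frac{N(n-N)}n\Big\}^{1/2}\Big(\frac1N\sum_{i\in S_j}\hat v_i-\frac1{n-N}\sum_{i\notin S_j}\hat v_i\Big).$$

(3) Let $\hat L$ be the largest $L\in[1,n]$ with $n^{-1}\sum_j\min(\hat w_j,L)\le1$. Choose $j$ with probability proportional to $\bar w_j=\min(\hat w_j,\hat L)$, and return $(\tilde Z_i)_{i\in S_j}$.

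THEOREM 1. *Suppose* (C1)–(C3) *hold. If $\delta>0$ and $\rho<\kappa_\delta$, then balanced thinning returns an oracle sample of size $\lfloor\rho n\rfloor$. In particular, this is so for every $\rho<\kappa$ and all sufficiently small $\delta$.*

PROOF. Write $M=M_\delta$ and $w=w(\cdot\,;G,M)$. The inequality $\rho<\kappa_\delta$ gives $c\lambda_{\max}(GM)<1$. Factor $G=RR^{\mathsf T}$ with $R$ of full column rank, and let $M'=R^{\mathsf T}MR$. Then

$$cR^{\mathsf T}M(I-cGM)^{-1}R=(I-cM')^{-1}-I,\qquad\det(I-cGM)=\det(I-cM').$$

Hence $w$ is a density of $N(0,G-cGMG)$ with respect to $N(0,G)$.

We next show that estimating and truncating the weights has no effect. Define $D_j$ like $\hat D_j$, with $v(\tilde Z_i)$ in place of $\hat v_i$. Condition on the data and $\xi$. Then $\hat D_1-D_1$ is centered, and its covariance is the sample covariance of the $\hat v_i-v(\tilde Z_i)$. This tends to zero by Lemma 2 and Proposition 1(3).

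The values $v(\tilde Z_i)$ have sample covariance tending to $G$ and satisfy the Lindeberg condition in probability, by contiguity. By the central limit theorem for simple random sampling (Hájek [13]), the conditional law of $D_1$ converges weakly, in probability, to that of $D\sim N(0,G)$. Consequently $\hat w_1-w(D_1)\to0$ in probability and, for each $L$,

$$n^{-1}\sum_j\min(\hat w_j,L)\xrightarrow{P}E\min\{w(D),L\}.$$

Let $w^*\in[1,\infty]$ be the essential supremum of $w(D)$. For $L<w^*$ the limit is less than one, so $P(\hat L\ge L)\to1$. Since $\hat w_1$ converges in law to $w(D)\le w^*$, we conclude that

$$\bar w_1-w(D_1)\xrightarrow{P}0. \tag{4.1}$$

Now let $B_n$ be any Borel sets of $N$-tuples, and let $0\le\chi\le1$ be continuous with compact support. Index $j$ is chosen with probability at least $\bar w_j/n$. By symmetry in $j$, (4.1) and Proposition 1(2),

$$\begin{aligned}P(\text{output}\in B_n)&\ge E\{1_{B_n}(\tilde{\mathbf Z}_{S_1})\,\bar w_1\}\\&\ge E\big[1_{B_n}(\tilde{\mathbf Z}_{S_1})\,(\chi w)(D_1)\,\chi\{F(\tilde{\mathbf Z})\}\big]-o(1)\\&=E\big\{1_{B_n}(Z_1,\dots,Z_N)\,(\chi w)(D')\,(\chi\ell)(F')\big\}-o(1).\end{aligned}$$

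In the last line we used the exchangeability of $\mathbf Z$ to take $S_1=(1,\dots,N)$, and

$$F'=\sqrt\rho\,x_n+\sqrt{1-\rho}\,x_n',\qquad D'=\sqrt{1-\rho}\,x_n-\sqrt\rho\,x_n',$$

where $x_n=N^{-1/2}\sum_{i\le N}v(Z_i)$ and $x_n'=(n-N)^{-1/2}\sum_{i>N}v(Z_i)$. Replacing $N/n$ by $\rho$ costs $o(1)$.

Let $x,x'$ be independent $N(0,G)$ vectors, define $F'$ and $D'$ from them in the same way, and put $m_\chi(x)=E\{(\chi w)(D')(\chi\ell)(F')\mid x\}$. The vector $x'_n$ is independent of $Z_1,\dots,Z_N$, and the integrand is uniformly continuous. The central limit theorem thus gives

$$\begin{aligned}P(\text{output}\in B_n)&\ge E\{1_{B_n}(Z_1,\dots,Z_N)\,m_\chi(x_n)\}-o(1)\\&\ge Q^N(B_n)-E\{1-m_\chi(x)\}_+-o(1).\end{aligned} \tag{4.2}$$

As $\chi\uparrow1$, $m_\chi$ increases to $m(x)=E\{w(D')\ell(F')\mid x\}$. This is the density of $x$, relative to $N(0,G)$, after the law of $(x,x')$ is reweighted by $w(D')\ell(F')$. Under the reweighted law, $F'\sim N(0,G+GMG)$ and $D'\sim N(0,G-cGMG)$ are independent. So $x=\sqrt\rho F'+\sqrt{1-\rho}D'$ is centered Gaussian with covariance

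$$\rho(G+GMG)+(1-\rho)(G-cGMG)=G .$$

Therefore $m=1$ almost surely, and the error term in (4.2) can be made arbitrarily small. Since the sets $B_n$ were arbitrary, the total variation distance tends to zero. The last assertion follows from (2.3). □

The proof requires no rate of convergence for the balancing variables. It uses only (3.1), the conclusion of Lemma 2 and the consistency of $\hat V$. The two tuning constants can also be chosen from the data.

COROLLARY 1. *For each $\varepsilon\in(0,1/3)$ there is a single procedure, returning a sample of random size $N$, such that under every $P$ satisfying* (C1)–(C3),

$$P\{N\ge(1-3\varepsilon)\kappa n\}\to1,\qquad E\,d\{\mathcal L(\text{output}\mid N),Q^N\}\to0 .$$

PROOF. Run step (1) once with $\delta=1$ to obtain plug-in estimates $\hat J$ and $\hat\kappa_\delta$. Draw $t_1,t_2$ independently and uniformly from $(1-2\varepsilon,1-\varepsilon)$. Then thin, with new random numbers, using

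$$\hat\delta=t_1\{\varepsilon/(1+\operatorname{tr}\hat J)\}^{1/2},\qquad\hat\rho=t_2\hat\kappa_{\hat\delta}.$$

The conditional law of this pair given the data converges in total variation to the law of its population version $(\delta,\rho)$. So the pair can be coupled to equal, with probability tending to one, a pair $(\delta,\rho)$ independent of the data. By (2.3), $(1-2\varepsilon)\kappa/(1+\varepsilon)<\rho<\kappa_\delta$. Apply Theorem 1 conditionally on $(\delta,\rho)$, and use dominated convergence. □

**5. Optimality and inheritance of efficiency.** Let $\mathcal P$ be a model on which $\eta(\cdot)$ is defined. A path $(P_t)$ in $\mathcal P$ with $P_0=P$ is *regular* if its root density is continuously differentiable in $L^2$, $\eta_t=\eta(P_t)$ is continuously differentiable, and $E_t|X|^2$ is bounded. Let $\mathcal T$ be the closure of the set of scores of regular paths at $t=0$.

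(C4) Along each regular path with score $a$, the derivative of $\eta_t$ at zero is $E(\psi a)$.

(C5) $\mathcal T$ is a linear space containing $L_0^2(Q)$ and the entries of $\psi$.

Condition (C4) is regularity of $\hat\eta$. Condition (C5) says that $\hat\eta$ is efficient and that the model places no local restriction on $Q$. In the nonparametric setting of [15], where $\eta$ is a smooth function of moments, both follow from the paths $(1+ta)P$ with $a$ smooth, bounded and centered.

THEOREM 2. *Suppose* (C1) *and* (C3)–(C5) *hold at $P$. If a procedure returns an oracle sample of size $\lfloor\rho n\rfloor$ under every member of $\mathcal P$, then $\rho\le\kappa(P)$.*

PROOF. Fix $g\in\mathcal C$ and a regular path with score $a\ne0$ and Fisher information $I(t)$. Put $\tau(t)=E_tg(\eta_t^{\mathsf T}X,Y)$. Regularity of the path and the Cauchy–Schwarz inequality show that $\tau$ is continuously differentiable. By (2.1) and (C4), $\tau'(0)=E(a\,Ag)$.

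Let $\hat\tau$ be the average of $g$ over the output, and $\sigma^2(t)=\operatorname{var}_tg(\eta_t^{\mathsf T}X,Y)$. By hypothesis, $\sqrt n\{\hat\tau-\tau(t)\}$ converges in law to $N(0,\sigma^2(t)/\rho)$ under every $P_t$. The almost everywhere convolution theorem ([24], Theorem 8.9) states that, in a differentiable model with positive information, such a limit law has $N(0,\tau'(t)^2/I(t))$ as a convolution factor for almost every $t$. Hence $\sigma^2(t)I(t)\ge\rho\,\tau'(t)^2$ for almost every $t$ near zero. Letting $t\to0$ through such points gives

$$\|g\|^2\|a\|^2\ge\rho\,\{E(a\,Ag)\}^2. \tag{5.1}$$

By (C5) we can let $a\to Ag$, which gives $\|g\|^2\ge\rho\|Ag\|^2$. Since $\mathcal C$ is dense, $\rho\le\kappa$. □

No uniformity is demanded of the procedure, and it may output synthetic points. If (C1)–(C5) hold throughout $\mathcal P$, then Corollary 1 and Theorem 2 show that the supremum of attainable fractions is exactly $\inf_{P\in\mathcal P}\kappa(P)$.

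Now let $\mathcal P$ be a model for (1.1), parametrized by $\eta=(I_q,B^{\mathsf T})^{\mathsf T}$ as in Ma and Zhu [19]. The tilt $\{1+tg(Z)\}P$ preserves (1.1) with the same $\eta$. We say that the model has an *unrestricted link* if, for $g\in\mathcal C$ and small $t$, these tilts belong to $\mathcal P$ and leave $\eta(\cdot)$ unchanged.

COROLLARY 2. *In a model with an unrestricted link, suppose* (C1)–(C4) *hold. Then*

$$\kappa^{-1}=1+\lambda_{\max}(JV).$$

*If $\mathcal T$ is linear and $\hat\eta$ is semiparametrically efficient, then no procedure valid throughout $\mathcal P$ attains a fraction larger than the limit $\kappa$ reached by thinning after $\hat\eta$. Moreover, $n^{-1}\sum_ig(\hat\eta^{\mathsf T}X_i,Y_i)$ is then efficient for every $g\in\mathcal C$.*

PROOF. The tilts show that $L^2_0(Q)\subset\mathcal T$ and, by (C4), that $\bar\psi=0$. The formula follows from (2.3). Efficiency means that the entries of $\psi$ lie in $\mathcal T$, so (C5) holds and Theorem 2 applies. The identity $\tau'(0)=E(a\,Ag)$ and the inclusion $Ag\in\mathcal T$ identify $Ag$ as the efficient influence function. □

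**6. Oracle samples up to coordinates.** We call an output $(U'_i,Y'_i)_{i\le N}$ an *oracle sample up to coordinates* if $(T_nU'_i,Y_i')_{i\le N}$ is an oracle sample for some random invertible affine map $T_n$. This map may depend on $P$. Any analysis that is invariant under affine changes of the reduced predictor then has its oracle properties.

6.1. *The exact constant.* Include the constant 1 in $X$, with coordinate vector $e_0$, so that (C3) covers translations. For $\theta=(\Theta,\theta_0)$, the map $u\mapsto(I+\Theta)u+\theta_0$ changes $\eta_0$ by

$$K\theta=\operatorname{vec}(\eta_0\Theta^{\mathsf T}+e_0\theta_0^{\mathsf T}).$$

The scores of these maps form the vector $\alpha=K^{\mathsf T}s$. Let $\Pi$ be the projection of $L^2_0(Q)$ onto the span of $\alpha$, and define

$$\kappa^\circ=\|A(I-\Pi)\|^{-2}\in[\kappa,1].$$

Write $T\mu$ for the image of a law $\mu$ under $(u,y)\mapsto(Tu,y)$.

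(C6) The identity is the only invertible affine map $T$ with $TQ=Q$.

Under (C6), $J_\alpha=E\alpha\alpha^{\mathsf T}$ is nonsingular. Indeed, suppose $\theta^{\mathsf T}\alpha=0$, and let $T_t$ be the one-parameter group generated by $\theta$. By (2.1), $(T_tQ)g$ has zero derivative in $t$ for every $g\in\mathcal C$. So $T_tQ=Q$, and $\theta=0$.

THEOREM 3. *Suppose* (C1)–(C3) *and* (C6) *hold at $P$.*

(1) *For every $\rho<\kappa^\circ$ and all sufficiently small $\delta$, balanced thinning with the modified weights described below returns an oracle sample of size $\lfloor\rho n\rfloor$ up to coordinates.*

(2) *If* (C4) *and* (C5) *also hold, no procedure can return such a sample under every member of $\mathcal P$ with $\rho>\kappa^\circ$.*

PROOF. (1) Define

$$\varphi=-J_\alpha^{-1}\{\alpha(Z)+E(\alpha s^{\mathsf T})\psi(O)\},\qquad\psi^\circ=\psi+K\varphi .$$

Since $\langle g,s\rangle^{\mathsf T}K\varphi=-\Pi g-\langle\Pi g,s\rangle^{\mathsf T}\psi$, the inflation operator of $\psi^\circ$ is $A(I-\Pi)$. The associated vector $v^\circ$ is a linear transform of $v$. Its coefficients, and the covariance $V^\circ$ of $\psi^\circ$, are continuous functions of $(G,V,\eta_0)$. We compute the weights from the plug-in estimates of $v^\circ$ and $V^\circ$. These satisfy the conclusion of Lemma 2 and are consistent, respectively.

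Let $T_n$ be the affine map with parameter $n^{-1}\sum_i\varphi(O_i)=O_P(n^{-1/2})$. Then $T_n(\tilde\eta^{\mathsf T}X)=\eta^{\circ\mathsf T}X$ for a random matrix $\eta^\circ$. Given the data, $\sqrt n(\eta^\circ-\eta_0)$ is Gaussian, with mean $n^{-1/2}\sum_i\psi^\circ(O_i)+o_P(1)$ and covariance $\delta^2I+o_P(1)$. Thus $\eta^\circ$ satisfies (3.1) with $\psi^\circ$. The proof of Theorem 1 applies to the sample $(\eta^{\circ\mathsf T}X_i,Y_i)$. The procedure selects the same indices without needing to know $T_n$.

(2) We replace the average in the proof of Theorem 2 by an invariant statistic. Choose a vector $e$ of $q(q+1)$ functions in $\mathcal C$ with $E(e\alpha^{\mathsf T})$ nonsingular. Fix $g\in\mathcal C$ with $\langle g,\alpha\rangle=0$. Subtracting combinations of the entries of $e$ shows that such $g$ are dense in the range of $I-\Pi$.

As $\mu\to Q$ weakly, the map $T\mapsto(T\mu)e$ converges to $T\mapsto(TQ)e$, together with its derivative, uniformly near the identity. By the inverse function theorem there is a neighborhood $\mathcal N$ of the identity with the following property. For $\mu$ near $Q$, the equation $(T\mu)e=0$ has a unique solution $T(\mu)\in\mathcal N$, and $T(\mu)$ tends to the identity as $\mu\to Q$.

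By the convergence of types theorem (Billingsley [5]), if $\mu_n\to Q$ and $T_n\mu_n\to Q$, then $(T_n)$ is relatively compact and its limits preserve $Q$. By (C6) there is therefore a weak neighborhood $\mathcal V$ of $Q$ such that $\mu,T\mu\in\mathcal V$ implies $T\in\mathcal N$.

Define $\Gamma(\mu)=(T\mu)g$ if exactly one $T$ satisfies both $T\mu\in\mathcal V$ and $(T\mu)e=0$, and put $\Gamma(\mu)=0$ otherwise. This functional is affine invariant, and near $Q$ it equals $\{T(\mu)\mu\}g$.

Take a regular path with reduced laws $Q^{(t)}$, and let $\tau(t)=\Gamma(Q^{(t)})$. Let $\hat\tau$ be $\Gamma$ evaluated at the empirical law of the output. By invariance and the usual expansion for smooth estimating equations, $\sqrt n\{\hat\tau-\tau(t)\}\to N(0,\sigma^2(t)/\rho)$ in law for all small $t$. The function $\sigma^2$ is continuous, and $\tau$ is continuously differentiable. At $t=0$, the contribution from estimating $T$ vanishes because $\langle g,\alpha\rangle=0$. So $\sigma^2(0)=\|g\|^2$ and $\tau'(0)=E(a\,Ag)$. We obtain (5.1) as before, and hence $\rho\le\kappa^\circ$. □

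6.2. *The linearity condition.* The linearity condition, that $E(X\mid U)$ is affine in $U$, is normally imposed to make inverse regression consistent (Li [17]). It has a second meaning.

COROLLARY 3. *Suppose* (1.1), (C1)–(C3) *and* (C6) *hold. Under the linearity condition, $\kappa^\circ=1$ for every estimator. Conversely, in the setting of Corollary 2, let $q=1$ and let $\hat B$ have nonsingular asymptotic covariance. Then $\kappa^\circ=1$ implies the linearity condition.*

PROOF. By (1.1), we may replace $X$ by $E(X\mid U)$ in (2.1). Under linearity, every entry of $s$ therefore lies in the span of $\alpha$. So $Ag=g$ whenever $\Pi g=0$.

For the converse, $\bar\psi=0$ gives $\|Ag\|^2=\|g\|^2+\langle g,s\rangle^{\mathsf T}V\langle g,s\rangle$. If $\kappa^\circ=1$, the score $s_j$ of each entry of $B$ must lie in the span of $\alpha$. By (2.1), there are constants $c_0,c_1$ such that the finite signed measure $\{E(X_j\mid U=u)-c_0-c_1u\}\,Q(du,dy)$ annihilates $\partial_ug$ for every $g\in\mathcal C$. This measure is then translation invariant in $u$, and so it is zero. The remaining predictor is a linear combination of $U$ and these $X_j$. □

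Two examples show what the constants measure. Let $U,\epsilon,\zeta$ be independent standard normal variables.

In Model I of [15], $X$ is standard normal, $U=X_1$ and $Y=U+U^2+\sigma\epsilon$. Only the scale score $U^2-1-U(1+2U)\epsilon/\sigma$ matters in (2.2) when no intercept is estimated. Normalizing $\hat\eta^{\mathsf T}X$ to have unit sample variance makes the corresponding entry of $\psi$ equal to $-(U^2-1)/2$. This gives $\kappa=2\sigma^2/(2\sigma^2+13)$, whereas $\kappa^\circ=1$. The entire first-order cost in this model comes from fixing the scale.

Next let $X=(U,\,U^2+\omega\zeta)$ and $Y=U+\sigma\epsilon$. The score of $B$, after removing its affine part, is $U^3-3U-(U^2-1)\epsilon/\sigma$. The efficient score of [19] is $\omega\zeta\epsilon/\sigma$. For an efficient estimator we get

$$1/\kappa^\circ=1+(2+6\sigma^2)/\omega^2 .$$

This cost cannot be removed by any change of coordinates or of method.

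**7. Diverging dimension.** A second cost appears when $p$ grows, even under linearity. Let $\mathcal G_p(L)$ be the class of laws with the following properties:

- $X\sim N(0,I_p)$, and (1.1) holds for a unit vector $\eta$;
- $|Y|\le2$ and $E(UY)\ge1/L$;
- the conditional density $f(u\mid y)$ of $U$ given $Y$ is positive and twice continuously differentiable in $u$, with $E(\partial_u^2f/f)^2\le L^2$.

THEOREM 4. *Fix $L\ge L_0$, where $L_0$ is an absolute constant. Let $p=o(n)$ and $\limsup N/n<1$. Oracle samples of size $N$ up to coordinates can be produced, with total variation error tending to zero uniformly over $\mathcal G_p(L)$, if and only if $Np^2/n^2\to0$.*

PROOF. For sufficiency, let $\hat\eta$ be the average of $Y_iX_i$ over $n-N$ observations, and reduce the other $N$. Its mean is $E(UY)\eta$, and its mean squared error is at most $4p/(n-N)$. Given $\hat\eta$, the reduced pairs are, up to a common scale, independent copies of $(U+\sqrt t\,\zeta,Y)$. Here $\zeta$ is an independent standard normal variable, and $t=O_P(p/n)$ uniformly over the class.

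Let $f_t$ be the convolution of $f$ with $N(0,t)$. Then $\partial_tf_t=\partial_u^2f_t/2$, and $\partial_u^2f_t/f_t$ is a conditional expectation of $\partial^2_uf/f$. So $\partial_t\sqrt{f_t}$ has norm at most $L/4$ in $L^2\{du\times\mathcal L(Y)\}$. By subadditivity of squared Hellinger distance, the conditional total variation error is at most $\sqrt N\,Lt/4$, which tends to zero in probability.

For necessity, suppose a valid procedure exists while $\sqrt N\,p/n\ge c_0>0$ along a subsequence. Along it, $N\to\infty$ and $p\ge c_0\sqrt n$. We construct a prior and a statistic whose limit law the procedure cannot reproduce.

*The prior.* Let $\beta\sim N(e_1,I_p/n)$, where $e_1$ is a unit vector, and put $R=\beta^{\mathsf T}X$. Let $m=n^3$, and let the phases $\omega_1,\dots,\omega_m$ be independent and uniform on $[0,2\pi)$. Each observation has a label $C$, uniform on $\{1,\dots,m\}$ and independent of $X$. It also has two signs $B,B'\in\{-1,1\}$, conditionally independent given $(X,C)$, with conditional means

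$$\tfrac12\sin R\qquad\text{and}\qquad\tfrac12\cos(R-\omega_C).$$

Set $Y=B+B'C/(100m)$, which determines $(B,B',C)$.

With prior probability tending to one, $|\beta|\in[1/2,2]$. In that case $E(UY)\ge|\beta|e^{-|\beta|^2/2}/2-0.01>0.1$. Also $f(u\mid y)$ is proportional to the standard normal density times two trigonometric factors with values in $[1/2,3/2]$. So the law belongs to $\mathcal G_p(L_0)$ for an absolute constant $L_0$.

*The statistic.* Standardize the output predictors to have sample mean zero, sample variance $1+p/n$ and positive sample covariance with the responses. Call the results $\tilde R_l$. They are invariant under affine changes of coordinates. Decode $\tilde B_l'$ and $\tilde C_l$ from the output responses, and put

$$\Xi=N^{-1/2}\sum_{l\le N}\big\{\tilde B'_l\cos(\tilde R_l-\omega_{\tilde C_l})-\tfrac14\big\}.$$

Set $\Xi=0$ if the standardization or the decoding is impossible.

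Consider first an exact sample from $Q^N$, averaged over the prior. Its labels are distinct with probability tending to one. Given this event and $\beta$, the variables $B_l'\cos(R_l-\omega_{C_l})$ are independent, with mean $1/4$ and variance $7/16$. Since $|\beta|^2=1+p/n+O_P(n^{-1/2})$, we have $\tilde R_l=a_n+(1+b_n)R_l$ with $a_n,b_n=O_P(N^{-1/2})$. Because $E\{B'\sin(R-\omega_C)\mid R\}=0$, a Taylor expansion shows that the standardization changes $\Xi$ by $o_P(1)$. Thus

$$\Xi\xrightarrow{\mathcal D}N(0,7/16). \tag{7.1}$$

By uniform validity and invariance, (7.1) also holds for the output of the procedure.

*The posterior.* Let $\mathcal D$ be generated by the data and the procedure's random numbers. Let $\mathcal E\in\mathcal D$ be the event that:

- the output can be standardized and decoded, and its labels are distinct;
- the input labels are distinct;
- $\sum_iX_iX_i^{\mathsf T}\preceq9nI$ and $\min_i|X_i|^2\ge p/2$.

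Validity and standard Gaussian tail bounds give $P(\mathcal E)\to1$. We condition on $\mathcal E$ from now on.

Given $\mathcal D$ and $\beta$, the phases are independent. The phase of an unobserved label is uniform. The phase of $C_i$ has density proportional to $1+B_i'\cos(R_i-\omega)/2$, under which $\cos(r-\omega)$ has mean $B_i'\cos(r-R_i)/4$. We can therefore write

$$\Xi=\Xi_0-\Delta,\qquad\Delta=\frac1{4\sqrt N}\sum_ld_l,$$

where $\Xi_0$ has conditional mean zero and conditional variance at most one. Here $d_l=1$ if $\tilde C_l$ is unobserved. If $\tilde C_l=C_i$, then

$$d_l\ge1-|\cos(\tilde R_l-R_i)|\ge\tfrac12\sin^2(\tilde R_l-R_i).$$

Integrating out the phases shows that the posterior density of $\beta$ given $\mathcal D$ is proportional to

$$\exp(-n|\beta-e_1|^2/2)\prod_i\{1+\tfrac12B_i\sin(\beta^{\mathsf T}X_i)\}.$$

The Hessian of its negative logarithm is at most $nI+2\sum_iX_iX_i^{\mathsf T}\preceq19nI$. Its Fisher information matrix for location obeys the same bound. Marginalization cannot increase Fisher information, so the posterior density $\pi_i$ of $R_i$ has information at most $19n/|X_i|^2\le38n/p$.

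By the Cauchy–Schwarz inequality, $\int|\pi_i'|\le(38n/p)^{1/2}$. The posterior density of $R_i$ modulo $\pi$ is thus at most $1/\pi+(38n/p)^{1/2}$. Since $\tilde R_l$ is $\mathcal D$-measurable,

$$P\{|\sin(\tilde R_l-R_i)|\le\varepsilon\mid\mathcal D\}\le21\,\varepsilon\sqrt{n/p}.$$

Take $\varepsilon=\sqrt{p/n}/84$. Each $d_l$ is then at least $c_1p/n$ with conditional probability at least $3/4$, for an absolute $c_1>0$. By Markov's inequality, at least half of them are so with conditional probability at least $1/2$. Hence $P(\Delta\ge c_2\mid\mathcal D)\ge1/2$, where $c_2=c_0c_1/8$.

Now $\Xi\le\Xi_1=\Xi_0-\min(\Delta,c_2)$. The variable $\Xi_1$ has mean at most $-c_2/2$ and second moment at most a constant $c_3$. For every $r>0$ it follows that

$$E\max(\Xi,-r)\le-c_2/2+c_3/r .$$

By (7.1) and Fatou's lemma, the lower limit of the left side is nonnegative. Taking $r$ large gives a contradiction. □

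The lower bound applies to every procedure, even though the law of $X$ is known. It uses responses with many possible values. It does not exclude a better rate when the response has a bounded number of categories or its conditional law is smooth in $y$.

**8. Conclusions.** Under the conditions of Section 2.2, the error of dimension reduction can be removed from the data before the second stage is chosen. The price is a fraction of the sample, determined by the worst variance inflation that the reduction can cause. For an efficient reduction with an unrestricted link, this price is unavoidable. For one prespecified estimator, the variance correction of [15] uses all observations and remains preferable. Thinning is meant for analyses that are not prespecified or that have no influence function.

Our results are asymptotic, and we have not studied finite-sample accuracy. The exact constants are proved for fixed $p$ and known $q$, and the boundary case $\rho=\kappa$ is not settled in general. For diverging $p$ we have the sharp order only for Gaussian single-index models. It remains open whether the constant $\kappa^\circ$ governs general predictors throughout the range $p=o(\sqrt n)$.
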